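# The price of depth: lower bounds on the shadowing window of variational flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Campbell control the numerical error of a variational flow through its shadowing window, and leave open how that window scales with the number of layers $N$. We show that it must grow whenever the flow is accurate, has uniformly smooth layers, and has light-tailed intermediate states. For layers with constant Jacobian determinant, which include Hamiltonian flows, the window reported by their diagnostic is at least $N^{1/4-o(1)}$ times the round-off level. This holds along typical orbits, in every dimension, and for every choice of layers. For general layers we prove a polylogarithmic lower bound, and we construct accurate flows whose window is polylogarithmic. Fixing the Jacobian determinant therefore reduces the depth available at a given window from exponential to polynomial. Both lower bounds follow from one fact: an orbit with a small window satisfies an approximate Stein identity.

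## 1 Introduction

A variational flow turns a draw from a reference distribution into an approximate draw from a target by applying many invertible layers. An error of size $\delta$ in each layer can grow exponentially along the way. Xu and Campbell [1] observed that the computed orbit may still stay within a small distance $\epsilon$ of some other exact orbit. They bounded the errors of sampling, density evaluation and ELBO estimation in terms of this *shadowing window*. They also proposed the diagnostic $\epsilon=2\lambda\delta$, where $1/\lambda$ is the smallest singular value of the linearized orbit equations.

The strength of this theory depends on how $\lambda$ grows with the depth $N$. The MixFlow experiments in [1] show roughly linear growth, while the asymptotic theorems there assume a window that does not depend on $N$. The growth rate is posed as an open question. In particular, a better architecture might conceivably keep $\lambda$ bounded.

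We show that this is impossible for accurate flows with regular layers, and that the best possible growth depends on the Jacobian determinants. Suppose that $d\ge2$ and that the states have size $O(\sqrt{\log N})$, as $N$ Gaussian draws do. The smallest typical value of $\lambda$ then satisfies the following bounds, up to constants.

| Layers | Every accurate flow has $\lambda$ at least | Some accurate flow has $\lambda$ at most |
|---|---|---|
| General | $(\log N)^{1/3}$ | $(\log N)^3$ |
| Constant Jacobian determinant | $N^{1/4}(\log N)^{-3/4}$ | $N$ (the identity) |

Each row determines the growth up to a power; we do not identify the optimal exponents. For MixFlows we also prove that the shadowing property itself requires $\epsilon\gtrsim\min\{N\delta,\sqrt\delta\}$. This is sharp for $N\le\delta^{-1/2}$.

**Related work.** Pilyugin and Tikhomirov [2] proved that a diffeomorphism of a closed manifold with window $O(\delta)$ is structurally stable. Tikhomirov [3] reached the same conclusion when the linearized window grows like $N^\gamma$, with $\gamma<1$, along all orbits. These results concern the worst orbit of one fixed map. Bochi and Viana [4] and Xia [5] proved that a closed hyperbolic set of a smooth volume-preserving map has zero volume unless it is the whole manifold. This is the closest result we know for typical orbits. It also concerns one fixed map, and it gives no rate. Sauer, Grebogi and Yorke [6] derived scaling laws for shadowing times heuristically, for one mechanism of failure. Our bounds hold at finite depth for arbitrary sequences of regular layers, and assume no such mechanism. The statistics of shadowing orbits [7, 8] and the expressiveness of constant-Jacobian flows [9] are separate questions.

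## 2 Background: flows and shadowing windows

**Flows.** A flow is a sequence $F_1,\dots,F_N$ of $C^3$ diffeomorphisms of $\mathbb R^d$, with Jacobian determinants $J_k=|\det\nabla F_k|$. An *orbit* is a sequence $x=(x_0,\dots,x_N)$ with $x_k=F_k(x_{k-1})$. We write $X$ for the orbit with $X_0\sim q_0$, and $q_N$ for the law of $X_N$. The target is $\pi$. A MixFlow [10] uses one map $F$ in every layer.

Let $B_R$ be the closed ball of radius $R$ about the origin, and write $x\subset B_R$ if every $x_k$ lies in it. The flow is *$K$-regular* on a set if, on that set and for all $k$,
$$\|\nabla F_k\|,\ \|(\nabla F_k)^{-1}\|,\ \|\nabla^2F_k\|,\ \|\nabla^3F_k\|\le K .$$
Necessarily $K\ge1$. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on $d$ and $K$. For a sequence of vectors, $\|v\|$ is the Euclidean norm, $\|v\|_1=\sum_k\|v_k\|$ and $\|v\|_\infty=\max_k\|v_k\|$. Superscripts in parentheses denote coordinates, and $e_i$ is the $i$th basis vector.

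**Shadowing.** A *$\delta$-pseudo-orbit* is a sequence with $\|\hat x_k-F_k(\hat x_{k-1})\|\le\delta$ for all $k$. The flow has the *$(\epsilon,\delta)$-shadowing property* if every such sequence satisfies $\|\hat x-x\|_\infty<\epsilon$ for some orbit $x$. Given a sequence $x$, define $A=A(x)$ by
$$(Au)_k=u_k-D_ku_{k-1},\qquad D_k=\nabla F_k(x_{k-1}),\qquad k=1,\dots,N.$$
Let $A^\dagger=A^T(AA^T)^{-1}$ be its right inverse of least norm. The diagnostic of [1] computes
$$\lambda(x)=\|A^\dagger\|=\lambda_{\min}(AA^T)^{-1/2}.$$

## 3 Bounded windows in linear flows

Two simple flows have $\lambda\le2$ at every depth. The first repeats $x\mapsto x/2$. Its states are bounded, but $q_N$ collapses to a point. The second applies $N/2$ doublings followed by $N/2$ halvings. It reproduces $q_0$ exactly, but its states become exponentially large. A lower bound must therefore use both accuracy and control of the states.

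Here is the idea of the proof for volume-preserving layers. If $\lambda$ is small, orbits survive a small perturbation of the layers. Distinct perturbed orbits still have distinct initial points and distinct final points, all in a bounded region. So the perturbation cannot greatly enlarge the volume they occupy at either end. Applying the opposite perturbation shows that it cannot greatly shrink that volume either. Yet composing each layer with $x\mapsto(1+t)x$ changes the ratio of the two volumes by $(1+t)^{dN}$. Hence orbits can survive only for very small $t$, and $\lambda$ is large. The volume constraints play the role of Ruelle's entropy inequality [11] for a map and its inverse.

## 4 Lower bounds via a Stein identity

### 4.1 The identity

Given an orbit $x$, define its *effective score* $w=(w_1,\dots,w_N)$ by
$$w=(A^\dagger)^Tj,\qquad j=\big(\nabla\log J_1(x_0),\dots,\nabla\log J_N(x_{N-1}),0\big).$$
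It vanishes when the Jacobian determinants are constant. For a vector field $g$, let $\|g\|_{C^2}$ be the largest of the suprema of $\|g\|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ on $B_{R+1}$.

**Theorem 4.1.** *Let $R,\Lambda,s\ge1$, let the flow be $K$-regular on $B_{R+1}$, and let $\|g\|_{C^2}\le1$. There are sets $E_0,E_N\subset\mathbb R^d$, each of volume at most $CNR^de^{-s}$, with the following property. Every orbit $x\subset B_R$ with $\lambda(x)\le\Lambda$, $x_0\notin E_0$ and $x_N\notin E_N$ satisfies*
$$\Big|\sum_{k=1}^N\big(\operatorname{div}g(x_k)+w_k\cdot g(x_k)\big)\Big|\le Cs\Lambda^2\sqrt N. \tag{1}$$

A small window thus forces square-root cancellation along a single orbit. The theorem assumes no ergodicity, no invariant measure and no relation between different layers.

### 4.2 Lower bounds for normalizing flows

**Typical orbits.** Let $L_J$ be the supremum of $\|\nabla\log J_k\|$ over $B_{R+1}$ and all $k$.

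**Theorem 4.2.** *Let $N\ge2$ and $1\le R\le N$. Suppose the flow is $K$-regular on $B_{R+1}$, and $q_0$ and $\pi$ have densities bounded by $K$. Then*
$$\mathbb P\big(\lambda(X)\le\Lambda\big)\le \mathrm{TV}(q_N,\pi)+\mathbb P(X\not\subset B_R)+\frac1N$$
*for each of the choices*
$$\text{(a)}\quad\Lambda=c\Big(\frac{\log N}{R}\Big)^{2/3},\qquad\qquad\text{(b)}\quad\Lambda=c\min\Big\{\frac{N^{1/4}}{\sqrt{R\log N}},\ \frac1{RL_J}\Big\}.$$

Taking $R=O(\sqrt{\log N})$ gives the lower bounds in the table. Part (b) applies with $L_J=0$ to additive coupling flows [12] and to both Hamiltonian normalizing flows analyzed in [1], namely HVAE [13] and HamFlow [14]. No tuning of these flows gives a typical window much below $N^{1/4}\delta$ while they remain accurate, regular and bounded.

**Computed orbits.** Theorem 4.2 evaluates the diagnostic along exact orbits. Suppose the $J_k$ are constants with $\prod_kJ_k\ge1/N$. Then the total variation term can be dropped. Moreover, the theorem then holds with $X$ replaced by
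$$\hat X_0\sim q_0,\qquad \hat X_k=F_k(\hat X_{k-1})+\xi_k, \tag{2}$$
for any sequence of errors $(\xi_k)$ independent of $\hat X_0$.

**The shadowing property.** The diagnostic uses the Euclidean norm, while shadowing is defined in the maximum norm. Let $\kappa(x)$ be the least number such that $Av=f$ has a solution with $\|v\|_\infty\le\kappa(x)\|f\|_\infty$ for every $f$. The next result shows that a large diagnostic obstructs shadowing itself.

**Proposition 4.3.** *Let the flow be $K$-regular on $B_{R+1}$, and let $x\subset B_R$ be an orbit. Then $\kappa(x)\ge c\lambda(x)^{2/3}$. If the $(\epsilon,\delta)$-shadowing property holds with $0<\delta\le1$, then*
$$\epsilon\ge c\min\{\kappa(x)\delta,\sqrt\delta\}.$$

### 4.3 Lower bounds for MixFlows

**Corollary 4.4.** *Let $F$ be $K$-regular on $\mathbb R^d$ and preserve a probability density $\pi\le K$. Suppose that $R^{-1}\log\pi(B_R^c)\to-\infty$ as $R\to\infty$.*

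1. *For every $q_0\ll\pi$, $\lambda(X)\to\infty$ in probability as $N\to\infty$.*
2. *For every $N$ and $0<\delta\le1$, the $(\epsilon,\delta)$-shadowing property at depth $N$ requires $\epsilon\ge c\min\{N\delta,\sqrt\delta\}$.*

A rotation preserves the standard normal distribution and has window $(N+1)\delta$, so the second bound is sharp for $N\le\delta^{-1/2}$. The infinite shadowing property assumed in the asymptotic results of [1] can hold for these maps only with $\epsilon\ge c\sqrt\delta$.

For a MixFlow, the effective score is close to $\nabla\log\pi$. The summand in (1) then becomes the Langevin Stein operator, which is used to measure sample quality [15].

**Corollary 4.5.** *In the setting of Corollary 4.4, let $\pi$ be positive and $C^1$. Let $X_0\sim\pi$, $R=N\ge2$, $\Lambda\ge1$ and $\|g\|_{C^2}\le1$, and put $\zeta_k=\nabla\log\pi(X_k)$. Outside an event of probability at most $1/N$, if $X\subset B_R$ and $\lambda(X)\le\Lambda$, then*
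$$\Big|\frac1N\sum_{k=1}^N\big(\operatorname{div}g(X_k)+\zeta_k\cdot g(X_k)\big)\Big|\le\frac{C\Lambda^2\log N+\Lambda(\|\zeta_0\|+\|\zeta_N\|)}{\sqrt N}.$$

A MixFlow whose Stein averages have not yet converged must therefore have a polynomially large window.

## 5 A flow with a polylogarithmic window

The polynomial bound fails when the Jacobian determinants may vary. Our example is a slow, smooth version of the classical baker's map. It splits a Gaussian in two along one axis, carries the pieces to another axis, and merges them there. The layers have nondiagonal Jacobians only in regions of negligible density.

**Theorem 5.1.** *Let $d\ge2$ and $q_0=\pi=\mathcal N(0,I_d)$. There is an absolute constant $K$ such that, for all large $N$, some flow of depth $N$ is $K$-regular on $\mathbb R^d$, satisfies $\mathrm{TV}(q_N,\pi)\le C/N$, and has the following property. Let $\hat X$ be given by (2), with $\|\xi\|_\infty\le\delta\le N^{-2}$. With probability at least $1-C/N$,*
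$$\|\hat X\|_\infty\le C\sqrt{\log N},\qquad\lambda(\hat X)\le C(\log N)^3,$$
*and some exact orbit $x$ satisfies $\|\hat X-x\|_\infty\le C\delta(\log N)^3$.*

The case $\delta=0$ covers exact orbits. Appending one layer extends the result to any target that is the image of a Gaussian under a regular map.

## 6 Conclusion

The linear growth observed in [1] can be improved to polylogarithmic growth, but not to a constant. The improvement is unavailable to flows with constant Jacobian determinants. We have not closed the gaps between the exponents. In particular, we do not know where in $[1/4,1]$ the optimal exponent for constant-Jacobian flows lies. We also have not tracked how the constants depend on the dimension.

## A Proofs

### A.1 The effective score

Regularity bounds the first two derivatives of $\log J_k$ by $C$ on $B_{R+1}$.

**Lemma A.1.** *If $x\subset B_R$ and $\lambda(x)\le\Lambda$ with $\Lambda\ge1$, then $\|w\|\le\Lambda L_J\sqrt N$ and $\|w\|_\infty\le C_1\Lambda^{3/2}$, where $C_1=C_1(d,K)\ge1$.*

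*Proof.* The first bound follows from the definition. For the second we use the weighting method of [16]. The vector $p=\Lambda(j-A^Tw)$ lies in $\ker A$, so
$$H\begin{pmatrix}p\\w\end{pmatrix}=\begin{pmatrix}j\\0\end{pmatrix},\qquad H=\begin{pmatrix}\Lambda^{-1}I&A^T\\A&0\end{pmatrix}.$$
The eigenvalues of the symmetric matrix $H$ are $\Lambda^{-1}$ and $\frac12\big(\Lambda^{-1}\pm\sqrt{\Lambda^{-2}+4\sigma^2}\big)$, where $\sigma\ge\Lambda^{-1}$ runs over the singular values of $A$. Hence $\|H^{-1}\|\le2\Lambda$.

Fix $m$, and let $W$ multiply each entry with time index $k$ by $e^{-\gamma|k-m|}$, where $\gamma=1/(8K\Lambda)$. Then $\|WHW^{-1}-H\|\le2K\gamma=1/(4\Lambda)$, so $\|(WHW^{-1})^{-1}\|\le4\Lambda$. Therefore
$$\|w_m\|\le4\Lambda\|W(j,0)\|\le C\Lambda\gamma^{-1/2}.\qquad\square$$

### A.2 The Stein identity

*Proof of Theorem 4.1.* Let $\mathcal G$ be the compact set of orbits $x\subset B_R$ with $\lambda(x)\le\Lambda$. Put
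$$\theta=\frac1{30K\sqrt d},\qquad\tau=\frac\theta{\Lambda^2}.$$
A *forcing* is a tuple $h=(h_1,\dots,h_N)$ of vector fields with $\sum_k\|h_k\|_{C^2}^2\le\tau^2$. Let $\mathcal M^h$ be the set of sequences $y$ in the interior of $B_{R+1}$ such that
$$y_k-h_k(y_k)-F_k(y_{k-1})=0,\qquad k=1,\dots,N.$$
Let $A^h(y)$ be the derivative of the left side with respect to $y$. It has full row rank, so $\mathcal M^h$ is a $d$-dimensional submanifold. Both $F_k$ and $\mathrm{id}-h_k$ are injective on the ball. Hence each of $y_0$ and $y_N$ determines $y\in\mathcal M^h$.

**Step 1: continuation of orbits.** Fix $x\in\mathcal G$, and write $h(x)=(h_k(x_k))_{k=1}^N$. For $\|u\|<1$, we have $x+u\in\mathcal M^h$ exactly when $Au=h(x)+r(u)$, where
$$r_k(u)=F_k(x_{k-1}+u_{k-1})-F_k(x_{k-1})-D_ku_{k-1}+h_k(x_k+u_k)-h_k(x_k).$$
On the ball $\|u\|\le2\theta/\Lambda$, Taylor's theorem and the Cauchy–Schwarz inequality give
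$$\|r(u)\|_1\le\tfrac K2\|u\|^2+\tau\|u\|\le\frac{\tau}{2\sqrt d}. \tag{3}$$
The Lipschitz constant of $r$ on this ball is at most $3K\theta/\Lambda$. Thus $u\mapsto A^\dagger(h(x)+r(u))$ is a contraction of the ball into itself. Its fixed point has the form $u=A^Tz$ with $\|z\|\le2\Lambda^2\tau=2\theta$. This defines a continuous map $y(x)=x+u$ from $\mathcal G$ to $\mathcal M^h$.

**Step 2: distinct orbits stay apart.** Let $x,x'\in\mathcal G$ have corrections $u,u'$, and put $v=x'-x$. Since both are orbits, $\|A(x)v\|\le\frac K2\|v\|^2$. Hence
$$|v\cdot u|=|A(x)v\cdot z|\le K\theta\|v\|^2.$$
The same bound holds for $|v\cdot u'|$. Taking the inner product of $y(x')-y(x)$ with $v$ now gives $\|y(x')-y(x)\|\ge\frac12\|v\|$.

The map $y$ therefore has a 2-Lipschitz inverse. With $\mathcal H^d$ denoting Hausdorff measure, every Borel function $f\ge0$ satisfies
$$\int_{\mathcal G}f(y(x))\,d\mathcal H^d(x)\le2^d\int_{\mathcal M^h}f\,d\mathcal H^d. \tag{4}$$

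**Step 3: volume at the two ends.** Suppose a matrix has the form $[P\ \ Q]$ with $Q$ invertible. Its kernel is the graph of $-Q^{-1}P$. The projection of this graph onto the coordinates of $P$ has Jacobian
$$\det\big(I+(Q^{-1}P)^TQ^{-1}P\big)^{-1/2}=|\det Q|\,\det(PP^T+QQ^T)^{-1/2}.$$
Apply this to $A^h(y)$, taking $P$ to be its first or last block column. In both cases $Q$ is block triangular. With $\Psi^h=\frac12\log\det\big(A^h(A^h)^T\big)$, the projections $y\mapsto y_0$ and $y\mapsto y_N$ on $\mathcal M^h$ have Jacobians
$$a_0^h(y)=e^{-\Psi^h(y)}\prod_k\det\big(I-\nabla h_k(y_k)\big),\qquad a_N^h(y)=e^{-\Psi^h(y)}\prod_kJ_k(y_{k-1}).$$
Both projections are injective, so the area formula gives $\int_{\mathcal M^h}a_i^h\,d\mathcal H^d\le\operatorname{vol}B_{R+1}$ for $i\in\{0,N\}$.

Define $\ell_i^h(x)=\log a_i^h(y(x))-\log a_i^0(x)$, where the superscript $0$ denotes the zero forcing. Parametrizing $\mathcal G$ by $x_i$ and using (4),
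$$\int_{\mathcal G}e^{\ell_i^h(x)}\,dx_i=\int_{\mathcal G}a_i^h(y(x))\,d\mathcal H^d(x)\le CR^d. \tag{5}$$

**Step 4: expansion of the Jacobians.** Fix $x\in\mathcal G$. Write $y=y(x)$, $\Delta=A^h(y)-A$ and $S=(AA^T)^{-1/2}$. In the Frobenius norm,
$$\|\Delta\|_F\le\sqrt d\,(K\|u\|+\tau)\le\frac1{10\Lambda}.$$
Thus $\|S\Delta\|_F\le1/10$, while $\|SA\|=1$. It follows that $SA^h(A^h)^TS=I+Z$, where
$$Z=S(\Delta A^T+A\Delta^T+\Delta\Delta^T)S,\qquad\|Z\|_F\le\tfrac14.$$
Since $\log\det(I+Z)=\operatorname{tr}Z+O(\|Z\|_F^2)$, we obtain
$$\Psi^h(y)-\Psi^0(x)=\operatorname{tr}(A^\dagger\Delta)+O(1).$$

Replace the nonzero blocks of $\Delta$ by their first-order approximations, $-\nabla^2F_k(x_{k-1})[u_{k-1}]$ and $-\nabla h_k(x_k)$. The norms of the errors sum to at most $\frac K2\|u\|^2+\tau\|u\|\le\tau$. The trace therefore changes by at most $d\Lambda\tau=O(1)$.

The first family of blocks contributes $b\cdot u$ to the trace, for a vector $b$ that depends only on $x$. Put $\omega=(A^\dagger)^Tb$, and let $\Omega$ be the largest absolute value of a scalar coordinate of $\omega$. By Step 1 and (3),
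$$b\cdot u=\omega\cdot h(x)+\omega\cdot r(u),\qquad|\omega\cdot r(u)|\le\tau\Omega/2.$$
The second family contributes a term that is linear in the matrices $\nabla h_k(x_k)$. We also have
$$\sum_k\log\det\big(I-\nabla h_k(y_k)\big)=-\sum_k\operatorname{div}h_k(x_k)+O(\tau^2+\tau\|u\|).$$
Hence there is a linear functional $\mathcal L_x$ such that, for every forcing $h$,
$$|\ell_0^h(x)-\mathcal L_x(h)|\le\tau\Omega/2+C. \tag{6}$$
When all the $h_k$ are constant, $\mathcal L_x(h)=-\omega\cdot h(x)$.

In the difference $\ell_N^h-\ell_0^h$, the terms involving $\Psi$ cancel. The change in $\sum_k\log J_k$ is $j\cdot u+O(\|u\|^2)$, and $j\cdot u=w\cdot h(x)+w\cdot r(u)$. Lemma A.1 and (3) give $|w\cdot r(u)|\le C_1\Lambda^{3/2}\tau=O(1)$. Therefore
$$\ell_N^h(x)-\ell_0^h(x)=\sum_k\big(\operatorname{div}h_k(x_k)+w_k\cdot h_k(x_k)\big)+O(1). \tag{7}$$

**Step 5: choice of forcings.** We use $2dN+2$ forcings. The first $2dN$ equal the constant $\pm\tau e_i$ in one layer and vanish in all other layers. The last two are $\pm h^*$, where $h_k^*=\tau g/\sqrt N$ for all $k$.

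For $i\in\{0,N\}$, let $E_i$ consist of the points $x_i$ such that $x\in\mathcal G$ and $\ell_i^h(x)>s$ for at least one of these forcings. By (5) and Markov's inequality, $\operatorname{vol}E_i\le CNR^de^{-s}$.

Now let $x\in\mathcal G$ with $x_0\notin E_0$ and $x_N\notin E_N$. One of the constant forcings has $\mathcal L_x(h)=\tau\Omega$. For this forcing, (6) gives $\tau\Omega/2\le s+C$. Adding the bounds (6) for $h=\pm h^*$ and its negative then gives
$$\ell_0^h(x)\ge-\ell_0^{-h}(x)-\tau\Omega-C\ge-3s-C.$$
Since $\ell_N^h(x)\le s$, the left side of (7) is at most $4s+C$ for both $h^*$ and $-h^*$. Multiplying by $\sqrt N/\tau$ proves (1). $\square$

### A.3 Lower bounds for normalizing flows

*Proof of Theorem 4.2.* Every orbit has $\lambda\ge1/(K+1)$. It therefore suffices to treat $\Lambda\ge1$ and then divide the constant $c$ by $K+1$.

Apply Theorem 4.1 with $s=C\log N$, chosen large enough that $K(\operatorname{vol}E_0+\operatorname{vol}E_N)\le1/N$. Then
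$$\mathbb P(X_0\in E_0\text{ or }X_N\in E_N)\le\mathrm{TV}(q_N,\pi)+1/N. \tag{8}$$
It remains to choose $g$ so that (1) fails for every orbit $x\subset B_R$ with $\lambda(x)\le\Lambda$.

(a) Let $\beta=2C_1\Lambda^{3/2}$ and $g(z)=\beta^{-2}e^{\beta(z^{(1)}-R-1)}e_1$, so that $\|g\|_{C^2}\le1$. By Lemma A.1, each summand in (1) is at least $e^{-3\beta R}/(2\beta)$. For small $c$ we have $3\beta R\le\frac14\log N$. Then (1) would imply
$$N^{1/4}\le C\Lambda^{7/2}\log N\le Cc^{7/2}(\log N)^{10/3}.$$
For small $c$ this is false for every $N\ge2$.

(b) Let $g(z)=z/(R+1)$. By Lemma A.1 and the Cauchy–Schwarz inequality, the sum in (1) is at least
$$\frac{N(d-\Lambda L_JR)}{R+1}\ge\frac N{4R}$$
when $c\le1/2$. Then (1) would imply $\sqrt N\le CR\Lambda^2\log N$, which is false for small $c$.

For the claim about computed orbits, condition on $\xi$. The layers $F_k+\xi_k$ have the same derivatives as the $F_k$. Their output density is at most $K/\prod_kJ_k\le KN$. Increasing $s$ by $\log N$ therefore gives (8) without the total variation term. $\square$

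*Proof of Proposition 4.3.* Write $\kappa=\kappa(x)$. Given $z$, choose $f$ with $\|f\|_\infty=1$ and $z\cdot f=\|z\|_1$. Solving $Av=f$ and pairing with $z$ gives
$$\|z\|_1\le\kappa\|A^Tz\|_1. \tag{9}$$
For scalar weights $\phi_k$, with the convention $z_0=z_{N+1}=0$,
$$(A^T(\phi z))_k=\phi_{k+1}(A^Tz)_k+(\phi_k-\phi_{k+1})z_k. \tag{10}$$

Let $\bar\kappa=\max\{\kappa,1\}$, $\gamma=1/(4\bar\kappa)$ and $\phi_k^m=e^{-\gamma|k-m|}$ for $m\in\mathbb Z$. Apply (9) to $\phi^mz$. Since $|\phi_k^m-\phi_{k+1}^m|\le2\gamma\phi_k^m$, the last term of (10) can be absorbed into the left side, leaving
$$\|\phi^mz\|\le\|\phi^mz\|_1\le2\bar\kappa\sum_k\phi_{k+1}^m\|(A^Tz)_k\|.$$
Square this and sum over $m$. Young's convolution inequality gives $\gamma^{-1}\|z\|^2\le36\bar\kappa^2\gamma^{-2}\|A^Tz\|^2$, so $\lambda\le12\bar\kappa^{3/2}$. The first claim follows because $\kappa\ge1/(K+1)$.

The second claim adapts the linearization argument of [3]. Let $A_n$ and $\kappa_n$ refer to the first $n$ layers. Then $\kappa_0=0$ and $\kappa_n\le K\kappa_{n-1}+1$. Put
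$$b=\min\Big\{\kappa,\frac1{4K\sqrt\delta}\Big\},\qquad\rho=\frac{b\delta}2.$$
Take the first $n$ with $\kappa_n\ge b$, so that $\kappa_n\le Kb+1$. By the definition of $\kappa_n$, there is a vector $v$ with
$$\|v\|_\infty=\operatorname{dist}_\infty(v,\ker A_n)=\rho,\qquad\|A_nv\|_\infty\le\delta/2.$$
The sequence $x+v$ has one-step errors at most $\delta/2+K\rho^2/2\le\delta$. Extend it to depth $N$ by exact iteration.

Suppose an orbit $x+u$ satisfies $\|u-v\|_\infty\le\rho/2$ on the indices $0,\dots,n$. Then $\|u\|_\infty\le2\rho\le1$ on these indices, so $\|A_nu\|_\infty\le2K\rho^2$. Hence
$$\operatorname{dist}_\infty(u,\ker A_n)\le2K\kappa_n\rho^2\le K(Kb+1)b\delta\,\rho<\rho/2.$$
This contradicts the choice of $v$. Thus $\epsilon\ge\rho/2$. $\square$

### A.4 Lower bounds for MixFlows

*Proof of Corollary 4.4.* The tail condition gives radii $1\le R_N=o(\log N)$ with $(N+1)\pi(B_{R_N}^c)\to0$. When $q_0=\pi$, every $X_k$ has law $\pi$, and Theorem 4.2(a) gives the first claim. Absolute continuity extends it to $q_0\ll\pi$.

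For the second claim, by Proposition 4.3 it suffices to find an orbit of depth $N$ with $\kappa>N/8$. Suppose there is none. Then all shorter orbits also have $\kappa\le N/8$.

Let $T=\lceil N/2\rceil$ and $\phi_k^m=(1-|k-mT|/T)_+$. Each of these weights is supported on at most $N$ consecutive indices. They satisfy $\sum_m\phi_k^m=1$ and $\sum_m|\phi_k^m-\phi_{k+1}^m|=2/T$. Along an orbit of any depth, apply (9) to each $\phi^mz$ on the corresponding piece of the orbit. Summing over $m$ and using (10),
$$\|z\|_1\le\frac N8\Big(\|A^Tz\|_1+\frac2T\|z\|_1\Big).$$
So (9) holds with constant $N/4$ at every depth. The bound on $\lambda$ in the previous proof used only (9). Hence $\lambda$ is bounded uniformly in the depth, which contradicts the first claim. $\square$

*Proof of Corollary 4.5.* Invariance gives $\log J=\log\pi-\log\pi\circ F$. With $\zeta=(\zeta_1,\dots,\zeta_N)$, differentiation yields
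$$j=A^T\zeta+(\zeta_0,0,\dots,0,-\zeta_N).$$
Hence $\|w-\zeta\|\le\Lambda(\|\zeta_0\|+\|\zeta_N\|)$. Replacing $w$ by $\zeta$ changes the sum in (1) by at most $\sqrt N\|w-\zeta\|$. The claim follows from Theorem 4.1 and (8), with $q_0=q_N=\pi$. $\square$

### A.5 The polylogarithmic construction

*Proof of Theorem 5.1.* Put $r=2\sqrt{\log N}$, $a=r+1$ and $m=\lceil a^4\rceil$. Let the points $c_k\in\mathbb R^d$ move in steps of length $a/m$ around the loop
$$0\ \to\ ae_1\ \to\ ae_1+ae_i\ \to\ ae_i\ \to\ 0.$$
Successive loops use $i=2,\dots,d$ cyclically. Run as many complete loops as fit in $N$ steps. Fill the remaining steps with identity layers and $c_k=0$. The flow will track the distributions
$$\mu_k=\tfrac12\mathcal N(c_k,I)+\tfrac12\mathcal N(-c_k,I).$$

**Layers.** Let $\varphi$ be the standard normal density on $\mathbb R$, and let $f_t(z)=\frac12\varphi(z-t)+\frac12\varphi(z+t)$. Then
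$$\partial_tf_t+\partial_z\big(\tanh(tz)f_t\big)=0,$$
so the equation $\dot z=\tanh(tz)$ transports $f_t$. Fix a smooth function $\chi$ equal to $\operatorname{sign}(z)$ for $|z|\ge1$. Each side of a loop consists of $m$ layers.

1. On the first side, move coordinate 1 by this equation for $t\in[0,a]$, in $m$ equal time steps.
2. On the second side, each layer is $x\mapsto x+(a/m)\chi(x^{(1)})e_i$.
3. On the third side, each layer is $x\mapsto x-(a/m)\chi(x^{(i)})e_1$.
4. On the fourth side, apply the inverses of the scalar maps of the first side, in reverse order, to coordinate $i$.

We have $|\partial_z^p\tanh(tz)|\le2a^p$ for $p=1,2,3$, and $a/m\le a^{-3}$. The variational equations therefore bound the first three derivatives of each scalar map and of its inverse by an absolute constant. The same holds for the shears. So the flow is $K$-regular with $K$ absolute.

**Distribution of the states.** Condition on $\xi$. Let $U_k$ be the union of the two open cubes of half-width $r$ centred at $\pm c_k$. Then $\mu_k(U_k^c)\le2dN^{-2}$.

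On sides 1 and 4, $F_k$ maps $\mu_{k-1}$ exactly to $\mu_k$. On sides 2 and 3, it translates the cube around $\pm c_{k-1}$ onto the cube around $\pm c_k$, because $a-r=1$. It therefore maps $\mu_{k-1}$ to $\mu_k$ up to total variation $2dN^{-2}$. Translation by $\xi_k$ changes $\mu_k$ by at most $\delta$ in total variation.

Let $\nu_k$ be the law of $\hat X_k$ restricted to the event that $\hat X_l\in U_l$ for all $l\le k$. Induction gives $\|\nu_k-\mu_k\|_{L^1}\le C(k+1)N^{-2}$. With probability at least $1-C/N$, we thus have $\hat X_k\in U_k$ for all $k$. This gives the bound on $\|\hat X\|_\infty$. The case $\xi=0$ gives $\mathrm{TV}(q_N,\pi)\le C/N$. From now on we work on this event.

**Expansion and contraction.** Every $D_k$ along $\hat X$ is diagonal. Since $\tanh(tz)$ is nondecreasing in $z$, the first entry is at least 1 and the other entries lie in $(0,1]$.

First take $\xi=0$. Suppose coordinate 1 begins a loop at $z$ and ends it at $z'$. After side 1 it equals $z'\pm a$, with $|z'|<r$. By the change of variables formula, its derivative over the loop is $\varphi(z)/f_a(z'\pm a)$. Since $|z'\pm a|>1$,
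$$f_a(z'\pm a)\le\tfrac12(1+e^{-2})\varphi(z')\le\tfrac23\varphi(z').$$
The derivative is therefore at least $\frac32\varphi(z)/\varphi(z')$. Similarly, if coordinate $i$ goes from $z$ to $z'$ during the loop, its derivative is
$$\frac{f_a(z\pm a)}{\varphi(z')}\le\frac23\,\frac{\varphi(z)}{\varphi(z')}.$$
Over consecutive loops, the ratios of $\varphi$ telescope to a factor in $[N^{-2},N^2]$.

For nonzero $\xi$, use the same change of variables formula one layer at a time. We have $|\partial_z\log f_t|\le Cr$ throughout the relevant range. The errors therefore change these products by a total factor of $\exp(O(Nr\delta))=O(1)$.

It follows that there is an integer $P\le Cm\log N\le C(\log N)^3$ with the following property. Any $P$ consecutive layers expand coordinate 1 by a factor of at least 2, and contract every other coordinate by a factor of at least 2.

**The window.** Solve $Au=f$ backward from $u_N^{(1)}=0$ in coordinate 1, and forward from $u_0^{(i)}=0$ in the other coordinates. This defines a right inverse $G$ whose blocks satisfy $\|G_{kl}\|\le2^{-\lfloor|k-l|/P\rfloor}$. Its Euclidean and maximum operator norms are both at most $4P$. Hence $\lambda(\hat X)\le4P$.

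Finally, $\hat X+u$ is an exact orbit if $u=G(-\xi+\eta(u))$, where
$$\eta_k(u)=F_k(\hat X_{k-1}+u_{k-1})-F_k(\hat X_{k-1})-D_ku_{k-1}.$$
For large $N$ we have $64KP^2\delta\le1$. The right side is then a contraction of the ball $\|u\|_\infty\le8P\delta$ into itself, and its fixed point gives the required orbit. $\square$
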